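# Proximal BFGS under Constant Nullspace Strong Convexity: The Nullity Sets the Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Hsieh, Ravikumar and Dhillon showed that the Proximal Newton method keeps its local quadratic rate when the loss has a singular Lipschitz Hessian, provided the loss satisfies Constant Nullspace Strong Convexity (CNSC). Their error is measured orthogonally to the nullspace. We determine how much of this result survives when the Hessian is replaced by its BFGS approximation. Let the nullspace have dimension $k$, with $1\le k<d$. For every twice continuously differentiable CNSC loss on $\mathbb R^d$ and every positive definite initial matrix, we construct a Lipschitz convex regularizer and a starting point for which every iteration after the first multiplies the error by exactly $4^{-1/k}$. For least squares with $k\ge2$, a scaled identity initialization and a mild condition on the data, the regularizer can be a norm, with factor $4^{-1/(k-1)}$. Conversely, for every convex regularizer with a nonempty bounded solution set, Proximal BFGS with backtracking converges R-linearly from any starting point, with asymptotic factor at most $2^{-1/(36k)}$. The worst-case asymptotic cost is therefore $\Theta(k)$ iterations per digit for each such loss.

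## 1 Introduction

Many high-dimensional estimators minimize the sum of a smooth loss and a convex regularizer. When there are more parameters than samples, the Hessian of the loss is singular, and convergence theory based on strong convexity does not apply. Yen et al. [1] observed that the nullspace of the Hessian is typically the same at every point, and that the loss is strongly convex on its complement. Under this condition, called CNSC, they proved linear convergence of the Proximal Gradient method for decomposable norms and local quadratic convergence of the Proximal Newton method (Prox-Newton). The first result rests on an error bound, which can fail for other regularizers [5]. The second holds for a general convex regularizer.

Since Hessians can be expensive, one would like to extend the second result to the Proximal BFGS method (Prox-BFGS), with a superlinear rate in place of the quadratic one. Under strong convexity, proximal quasi-Newton methods are superlinear when the Dennis–Moré condition holds [2]. Zhong et al. [3] obtained a superlinear rate for $\ell_1$-regularized CNSC problems, assuming that the BFGS matrices have exactly the nullspace of the Hessian. That assumption excludes every positive definite initialization. More recently, Lee and Wright [4] showed that the Dennis–Moré condition alone does not give a superlinear rate on degenerate problems. These results do not determine the rate of the BFGS recursion itself.

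Slow runs of BFGS are known in other settings. Powell [6] studied long initial phases on two-dimensional quadratics, and Ding et al. [7] gave a lower bound whose dimension grows with the number of iterations. Liu, Li and Wen [8] constructed superlinearly convergent runs of Q-order one. Chen [9] obtained arbitrarily slow linear rates when BFGS is applied directly to a nonsmooth objective. In our setting the update sees only the smooth loss, which is given in advance and may be a quadratic.

In this paper we show that the worst-case rate of Prox-BFGS is governed by the nullity $k$. For every CNSC loss with $1\le k<d$ and every positive definite initial matrix, however close to the true Hessian, some convex regularizer forces the factor $4^{-1/k}$ along an entire infinite run. We also prove that no convex regularizer with a nonempty bounded solution set can force an asymptotic factor above $2^{-1/(36k)}$. Neither factor involves a condition number or an error bound. Our regularizers and starting points are built for the purpose, and we claim no lower bound for the $\ell_1$ norm. All results concern full-memory BFGS with exactly solved subproblems.

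The lower bound follows the established strategy of prescribing a self-similar run and fitting a function to it [10], here by convex interpolation [11]. The new ingredient is a run that spreads the learning of the nullspace evenly over $k$ directions while remaining consistent with convexity. The upper bound uses the potential of Byrd and Nocedal [12] and, as Rodomanov and Nesterov [13] do, charges slow steps to a log-determinant. Since the determinant can tend to zero here, we regularize it along the nullspace.

Section 2 defines the problem and the method. Sections 3 and 4 prove the lower and upper bounds, and Section 5 works out a planar example. Proofs of lemmas are in the appendix.

## 2 Preliminaries

We consider

$$\min_{x\in\mathbb R^d}\ F(x)=h(x)+f(x),\tag{1}$$

where $h:\mathbb R^d\to\mathbb R$ is convex and $f$ has gradient $g$ and Hessian $H$. The optimal value is $F^*$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_B^2=v^TBv$.

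### 2.1 Constant Nullspace Strong Convexity (CNSC)

**Assumption 1** (CNSC-$\mathcal T$ [1], with a continuous Hessian). *The function $f$ is twice continuously differentiable. There is a subspace $\mathcal T$, with orthogonal projector $\Pi$, such that $f(x)$ depends only on $z=\Pi x$ and $m\Pi\preceq H(x)\preceq M\Pi$ for all $x$, where $m>0$. The nullity $k=\dim\mathcal T^\perp$ satisfies $1\le k<d$.*

If $\bar x$ solves (1), then $-g(\bar x)\in\partial h(\bar x)$. With $\bar z=\Pi\bar x$, this gives

$$F(x)-F^*\ge \frac m2\|z-\bar z\|^2.\tag{2}$$

In particular $\bar z$ is unique. When $H$ is Lipschitz, Prox-Newton with unit steps satisfies $\|z_{t+1}-\bar z\|=O(\|z_t-\bar z\|^2)$ [1, Theorem 3].

### 2.2 Proximal BFGS Method

The method starts from $x_0$ and $B_0\succ0$. With $g_t=g(x_t)$, it computes

$$p_t=\arg\min_p\ h(x_t+p)+g_t^Tp+\tfrac12\|p\|_{B_t}^2,\qquad \Delta_t=h(x_t)-h(x_t+p_t)-g_t^Tp_t.$$

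The direction is characterized by

$$-g_t-B_tp_t\in\partial h(x_t+p_t),\tag{3}$$

which implies $\Delta_t\ge\|p_t\|_{B_t}^2$. If $p_t=0$, then $x_t$ is optimal and the method stops. Otherwise $x_{t+1}=x_t+\alpha_tp_t$, where $\alpha_t$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x_t+\alpha p_t)\le F(x_t)-\alpha\Delta_t/4$. By convexity of $h$, this test is passed whenever

$$f(x_t+\alpha p_t)-f(x_t)-\alpha g_t^Tp_t\le\tfrac34\alpha\Delta_t.\tag{4}$$

Finally, with $s_t=x_{t+1}-x_t$ and $\gamma_t=g_{t+1}-g_t$, the method sets $B_{t+1}=\mathrm{BFGS}(B_t,s_t,\gamma_t)$, where

$$\mathrm{BFGS}(B,s,\gamma)=B-\frac{Bss^TB}{s^TBs}+\frac{\gamma\gamma^T}{\gamma^Ts}.$$

Under CNSC we have $\gamma_t^Ts_t>0$ unless $s_t\in\mathcal T^\perp$, in which case $\gamma_t=0$. On such a *null step* we use $B_ts_t/5$ in place of $\gamma_t$ in the update, as in Powell's damping rule [14]. Our examples contain no null steps. Since $\|\gamma_t\|^2\le M\gamma_t^Ts_t$, we always have

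$$\|B_t\|\le\|B_0\|+Mt.\tag{5}$$

For any splitting of the coordinates into two groups $(z,y)$, completing the square writes a positive definite form uniquely as

$$\|(z,y)\|_B^2=\|z\|_G^2+\|y-Sz\|_{W^{-1}}^2,\qquad G,W\succ0.\tag{6}$$

Here $G^{-1}$ is the $zz$ block of $B^{-1}$. When the loss ignores $y$, the update takes a simple form in these variables.

**Lemma 1** (Block Update). *Let $s=(s_z,s_y)$ and $\gamma=(\gamma_z,0)$ with $\gamma^Ts>0$, and put $r=s_y-Ss_z$. Then $\mathrm{BFGS}(B,s,\gamma)$ has the representation (6) with*

$$G^+=\mathrm{BFGS}(G,s_z,\gamma_z),\qquad S^+=S+\frac{r\,s_z^TG}{\|s_z\|_G^2},\qquad W^+=W+\frac{rr^T}{\|s_z\|_G^2}.$$

Thus $S$ predicts the nullspace part of a step from the remaining part, and $W$ accumulates the prediction errors. The method learns the nullspace through the growth of $W$.

## 3 Slow Convergence of Proximal BFGS Method

We first build a model run for the loss $\zeta^2/2$ on $\mathbb R\times\mathbb R^n$, whose points we write as $\xi=(\zeta,\eta)$. Along this run, $\det W$ grows by a factor $9$ per step, and the growth is shared by all $n$ directions. Let

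$$u=3^{1/n},\qquad q=4^{-1/n},\qquad w_i=\sqrt{u^2-1}\;u^{i-1}\quad(1\le i\le n).$$

Let $U$ be lower triangular, with $U_{ii}=u$ and $U_{ij}=(u^2-1)u^{i-j-1}$ for $i>j$. Up to signs, $U^{-1}$ is the state matrix of a discrete Laguerre filter [15]. For $t\ge0$ define

$$v_t=(-U)^tw,\qquad \sigma_t=\sum_{0\le l<t}v_l,\qquad W_t=I+\sum_{0\le l<t}v_lv_l^T.$$

The steps, points and matrices of the model run are

$$\delta_t=(-q)^t(1,\sigma_{t+1}),\qquad \xi_t=-\sum_{l\ge t}\delta_l,\qquad \|(\zeta,\eta)\|_{Q_t}^2=\zeta^2+\|\eta-\sigma_t\zeta\|^2_{W_t^{-1}}.$$

The spectral radius of $qU$ is less than one, so $\delta_t$ and $\xi_t$ tend to zero geometrically. We have $\xi_{t+1}-\xi_t=\delta_t$ and $\zeta_t=-(-q)^t/(1+q)$. Also $Q_0=I$, and Lemma 1 gives $Q_{t+1}=\mathrm{BFGS}(Q_t,\delta_t,(-q)^te_1)$, where $e_1=(1,0)$.

Condition (3) dictates a subgradient $\rho_{t+1}$ of the regularizer at $\xi_{t+1}$. We are free to choose its values $\ell_t$, and we set

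$$\rho_{t+1}=-\zeta_te_1-Q_t\delta_t,\qquad \ell_t=\frac{10\,q^{2t}}{1-q^2}-\frac{\zeta_t^2}2.$$

The next lemma shows that these data are consistent with convexity, with a margin. In this section, $C$ denotes constants that depend only on $n$.

**Lemma 2** (Interpolation with a Margin). *For all $i\ge1$ and $j\ge0$ with $j\ne i$, and all $t\ge0$:*

1. $\ell_j-\ell_i-\langle\rho_i,\xi_j-\xi_i\rangle\ge\frac12q^{2\min(i,j)}$.
2. $q^{i-1}\|\xi_j-\xi_i\|_{Q_{i-1}}\le Cq^{2\min(i,j)}$.
3. $\|\delta_t\|_{Q_t}=3q^t$ *and* $\|Q_t\delta_t\|\le3\sqrt{t+1}\,q^t$.

The margin lets us transfer the model run to an arbitrary loss.

**Theorem 1** (Lower Bound for Every Loss). *Let $f$ satisfy Assumption 1, and let $B_0\succ0$ and $\bar x\in\mathbb R^d$ be arbitrary. In every neighborhood of $\bar x$ there is a point $x_0$ for which some Lipschitz convex $h$ has the following properties. The solution set of (1) is bounded and contains $\bar x$, Prox-BFGS accepts every unit step, and*

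$$\|z_{t+1}-\bar z\|=4^{-1/k}\|z_t-\bar z\|>0\qquad\text{for all }t\ge1.$$

*Proof.* Take $n=k$, put $\bar g=g(\bar x)$, and choose $e\in\mathcal T$ with $e^TH(\bar x)e=1$. Apply (6) to the restriction of $B_0$ to $\mathrm{span}(e)\oplus\mathcal T^\perp$. This gives $\beta>0$ and a linear bijection $L$ from $\mathbb R\times\mathbb R^k$ onto that subspace such that

$$\Pi L(\zeta,\eta)=\zeta e,\qquad \|L(\zeta,\eta)\|_{B_0}^2=\beta\zeta^2+\|\eta\|^2.$$

For $\tau>0$ let $\varphi(\zeta)=e^T(g(\bar x+\tau\zeta e)-\bar g)/\tau$. Since gradients lie in $\mathcal T$,

$$L^T\big(g(\bar x+\tau L\xi)-\bar g\big)=\tau\varphi(\zeta)e_1.$$

We have $\varphi(0)=0$. For any $\epsilon\in(0,\frac12)$ and any fixed bounded interval, $|\varphi'-1|\le\epsilon$ on that interval once $\tau$ is small.

**Case 1: $\beta=1$.** Set $x_t=\bar x+\tau L\xi_t$. Let $B_t$ be the BFGS matrices generated by $f$ along these points, and put $\pi_{t+1}=-g_t-B_ts_t$. By (5), $\pi_t\to-\bar g$.

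The matrices $\tilde Q_t=L^TB_tL$ undergo BFGS updates with the pairs $\big(\delta_t,(\varphi(\zeta_{t+1})-\varphi(\zeta_t))e_1\big)$. Let $\chi_0=1$, and let $\chi_{t+1}$ be the difference quotient of $\varphi$ between $\zeta_t$ and $\zeta_{t+1}$. By Lemma 1, the blocks $(G,S,W)$ of $\tilde Q_t$ are $\big(\chi_t,\ \sigma_t,\ I+\sum_{l<t}v_lv_l^T/\chi_l\big)$. Hence

$$(1-\epsilon)Q_t\preceq\tilde Q_t\preceq(1+\epsilon)Q_t.$$

The vector $\tilde\rho_{t+1}=L^T(\pi_{t+1}+\bar g)/\tau=-\varphi(\zeta_t)e_1-\tilde Q_t\delta_t$ therefore satisfies

$$|\langle\tilde\rho_{t+1}-\rho_{t+1},\xi\rangle|\le4\epsilon q^t\|\xi\|_{Q_t}\qquad\text{for all }\xi.$$

For small $\epsilon$, parts 1 and 2 of Lemma 2 now give

$$\ell_j\ge\ell_i+\langle\tilde\rho_i,\xi_j-\xi_i\rangle\qquad(i\ge1,\ j\ge0).\tag{7}$$

Let $\mathcal K$ be the closed convex hull of $\{x_t\}_{t\ge0}$, which is compact. For $\Lambda>0$ define

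$$h(x)=-\bar g^T(x-\bar x)+\sup_{i\ge1}\big\{\tau^2\ell_i+\langle\pi_i+\bar g,\,x-x_i\rangle\big\}+\Lambda\,\mathrm{dist}(x,\mathcal K).\tag{8}$$

This function is convex, and it is Lipschitz because the $\pi_i$ are bounded. By (7), for $j\ge1$ the supremum at $x_j$ is attained by $i=j$, so $\pi_j\in\partial h(x_j)$. By (3), the direction computed at $x_t$ is $s_t$. The unit step is accepted, since the left side of (4) is at most $\tau^2(1+\epsilon)q^{2t}/2$ while $\Delta_t\ge9\tau^2(1-\epsilon)q^{2t}$.

Passing to the limit gives $-\bar g\in\partial h(\bar x)$, so $\bar x$ is optimal. This also holds with $\Lambda=0$, so for $\Lambda>0$ all solutions lie in $\mathcal K$. Finally $z_t-\bar z=\tau\zeta_te$, which gives the stated factor.

**Case 2: $\beta\ne1$.** We prepend one step and number the iterations from $-1$, so that the given matrix is $B_{-1}$. Put

$$\xi_{-1}=\xi_0-\frac{\Theta}{\beta-1}e_1,$$

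with $\Theta$ large enough that $|\zeta_{-1}|>1$. By Lemma 1, the step from $\xi_{-1}$ to $\xi_0$ produces $\tilde Q_0=\mathrm{diag}(\chi_0,I)$ with $|\chi_0-1|\le\epsilon$. So (7) holds as before.

The extra step requires the subgradient

$$\tilde\rho_0=-\big(\Theta+\zeta_0+\varphi(\zeta_{-1})-\zeta_{-1}\big)e_1.$$

The $\ell_j$ are bounded, and $\zeta_j-\zeta_0\ge1-q$ for $j\ge1$. Hence (7) also holds for $i=0$ if we first take $\Theta$ large and then $\epsilon$ small. We include $i=0$ in the supremum in (8). Since $x_{-1}\notin\mathcal K$, a large $\Lambda$ makes $\Delta_{-1}$ large enough for (4) to hold with $\alpha=1$. The rest of the argument is unchanged. $\square$

The regularizers in [1, Section 3] are norms. For least squares, one extra nullspace coordinate suffices to turn our example into a norm. Prox-Newton solves the resulting problem in a single step.

**Theorem 2** (Lower Bound with a Norm). *Let $f(x)=\frac12\|Ax-b\|^2$, $k=\dim\ker A\ge2$ and $M=\|A\|^2$. Suppose that $A^Tb\notin\mathrm{span}(e)$ for some unit top eigenvector $e$ of $A^TA$. Then there are a norm $h$ and a point $x_0$ such that Prox-BFGS with $B_0=MI$ accepts every unit step and*

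$$\|z_t-\bar z\|=4^{-t/(k-1)}\|z_0-\bar z\|>0\qquad\text{for all }t\ge0.$$

*Proof.* Rescale so that $M=1$, and take $n=k-1$. Use orthonormal coordinates $(\xi,\omega)\in\mathbb R^{1+n}\times\mathbb R$ on $\mathcal V=\mathrm{span}(e)\oplus\ker A$, with $e=e_1$. Let $x^\circ$ be a positive multiple of the projection of $A^Tb$ onto $e^\perp$, small enough that $\pi^\circ=-g(x^\circ)$ satisfies $\langle\pi^\circ,x^\circ\rangle>0$. Then $x^\circ\perp\mathcal V$ and

$$g\big(x^\circ+\tau(\xi,\omega)\big)=-\pi^\circ+\tau\zeta e.$$

The coordinate $\omega$ will absorb the intercepts $c_i=\langle\rho_i,\xi_i\rangle-\ell_i$. Since $|\langle\rho_i,\xi\rangle|\le4q^{i-1}\|\xi\|_{Q_{i-1}}$, letting $j\to\infty$ in Lemma 2(2) gives $|c_i|\le Cq^{2i}$. Start from $\omega_0=\Omega$, $a_0=0\in\mathbb R^{1+n}$ and $\beta_0=1$. With $r_t=\beta_tc_{t+1}/\Omega$, define

$$\omega_{t+1}=\omega_t+a_t^T\delta_t+r_t,\qquad a_{t+1}=a_t+\frac{r_tQ_t\delta_t}{9q^{2t}},\qquad\beta_{t+1}=\beta_t+\frac{r_t^2}{9q^{2t}}.$$

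While $\beta_t\le2$, its increment is at most $Cq^{2t}/\Omega^2$. For large $\Omega$, induction thus gives $\beta_t\le2$ for all $t$. Summing increments with Lemma 2(3) gives $\|a_t\|\le C/\Omega$. It follows that $\omega_t$ converges and $|\omega_t-\Omega|\le C/\Omega$.

Set $x_t=x^\circ+\tau(\xi_t,\omega_t)$. By Lemma 1, applied to the splitting $(\xi,\omega)$, the BFGS matrix along these points is the direct sum of the identity on $\mathcal V^\perp$ and the form $\|\xi\|_{Q_t}^2+(\omega-a_t^T\xi)^2/\beta_t$ on $\mathcal V$. The subgradient that (3) requires at $x_i$ is therefore

$$\pi_i=\pi^\circ+\tau\Big(\rho_i+\frac{c_i}{\Omega}a_{i-1},\ -\frac{c_i}{\Omega}\Big).$$

Consequently, for $i,j\ge1$,

$$\frac{\langle\pi_i-\pi^\circ,x_j\rangle}{\tau^2}=\langle\rho_i,\xi_j\rangle-c_i\,\frac{\omega_j-a_{i-1}^T\xi_j}{\Omega}=\ell_i+\langle\rho_i,\xi_j-\xi_i\rangle+O(q^{2i}/\Omega^2).$$

Fix $\Omega$ so that the error term is at most $q^{2i}/4$ in absolute value. Lemma 2(1) then gives $\langle\pi_i,x_j\rangle\le\langle\pi_j,x_j\rangle$. For small $\tau$, all these inner products exceed $\langle\pi^\circ,x^\circ\rangle/2$. Thus, for small $\epsilon>0$, the norm

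$$h(x)=\max\Big\{\epsilon\|x\|,\ \sup_{i\ge1}|\langle\pi_i,x\rangle|\Big\}$$

satisfies $h(x_j)=\langle\pi_j,x_j\rangle$, and so $\pi_j\in\partial h(x_j)$.

Unit steps are accepted as in Theorem 1. The limit $\bar x$ of the iterates is optimal, because $\pi_j\to\pi^\circ=-g(\bar x)$. Again $z_t-\bar z=\tau\zeta_te$. $\square$

## 4 Linear Convergence of Proximal BFGS Method

We now show that the order $1/k$ in the exponent is sharp. Throughout this section, Assumption 1 holds, the solution set is nonempty and bounded, and the run is infinite. Let $\varepsilon_t=F(x_t)-F^*$, and let $R<\infty$ be the diameter of $\{x:F(x)\le F(x_0)\}$. Constants and $o(\cdot)$ terms may depend on the run.

The method is invariant under linear changes of variables, so we normalize $H(\bar x)=\Pi$. Let $G_t$ be the block of $B_t$ in (6) for the splitting $\mathcal T\oplus\mathcal T^\perp$. For a step that is not null, let $e=\Pi s_t/\|\Pi s_t\|$ and define

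$$\theta_t=e^TG_te,\qquad\nu_t=\frac{\|G_te-\theta_te\|^2}{\theta_t},\qquad\chi_t=\frac{\gamma_t^Ts_t}{\|\Pi s_t\|^2},\qquad b_t=\frac{\|s_t\|^2_{B_t}}{\|\Pi s_t\|_{G_t}^2}\ge1.$$

For a null step put $\theta_t=\chi_t=1$, $\nu_t=0$ and $b_t=5$. The number $D_t=\theta_t-1-\ln\theta_t+\nu_t\ge0$ measures the error of $G_t$ along the step. It vanishes on average.

**Lemma 3** (Average Accuracy on $\mathcal T$).

1. $\varepsilon_t\le\Delta_t+R\|B_tp_t\|$.
2. *If $\alpha_t<1$, then $\alpha_t\ge\frac{3\theta_t}{4M}$ and $\|s_t\|_{B_t}^2\ge\big(\frac{3\theta_t}{4M}\big)^2\Delta_t$.*
3. $\det G_{t+1}=(\chi_t/\theta_t)\det G_t$.
4. $\varepsilon_t\to0$, $\ \sum_{j<t}D_j=o(t)$, *and* $\|G_t^{-1}\|\le e^{o(t)}$.

The remaining error is measured by $b_t$. When $b_t$ is close to one, the model decrease $\lambda_t=\Delta_t-\frac12\|p_t\|^2_{B_t}\in[\Delta_t/2,\Delta_t]$ typically contracts.

**Lemma 4** (Contraction). *There are numbers $E_j\ge0$ with $\sum_{j<t}E_j=o(t)$ such that $\lambda_{j+1}\le\frac12b_j^4e^{E_j}\lambda_j$ for all $j$.*

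When $b_t$ is large, we use a regularized determinant instead. For $\mu>0$ let $B_t^\mu=B_t+\mu(I-\Pi)$.

**Lemma 5** (Regularized Determinant). *With $\tau_j=\mu\|s_j\|^2/\|s_j\|_{B_j}^2$ and $\Gamma_j=M\|G_j^{-1}\|$,*

$$\frac{\det B_{j+1}^\mu}{\det B_j^\mu}\le\left(\sqrt{\frac{\chi_j}{\theta_jb_j}}+2\sqrt{\tau_j(1+\Gamma_j)}\right)^2.$$

**Theorem 3** (Linear Convergence of Prox-BFGS). *Let $f$ satisfy Assumption 1, let $h$ be convex, and let the solution set of (1) be nonempty and bounded. For every $x_0$ and $B_0\succ0$, Prox-BFGS either stops at a solution or satisfies*

$$\limsup_{t\to\infty}\big(F(x_t)-F^*\big)^{1/t}\le2^{-1/(16k+2)},\qquad\limsup_{t\to\infty}\|z_t-\bar z\|^{1/t}\le2^{-1/(36k)}.$$

*Proof.* Fix $c>0$ and suppose that $\varepsilon_t\ge e^{-ct}$ for infinitely many $t$. Consider a large such $t$ and write $\varepsilon=e^{-ct}$. By monotonicity, $\varepsilon_j\ge\varepsilon$ for $j\le t$. All $o(t)$ terms below are uniform in $j\le t$.

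By (5) and Lemma 3, the quantities $\|B_j\|$, $\Gamma_j$, $\theta_j^{\pm1}$ and $1/\alpha_j$ are at most $e^{o(t)}$. The line search gives $\Delta_j\le4\varepsilon_0/\alpha_j$, and Lemma 3(1) gives $\varepsilon\le\Delta_j+R\sqrt{\|B_j\|\Delta_j}$. Hence

$$\varepsilon^2e^{-o(t)}\le\lambda_j\le e^{o(t)}\qquad(j\le t).\tag{9}$$

We also have

$$\|s_j\|^2_{B_j}\ge\varepsilon^2e^{-o(t)}\qquad(j<t).\tag{10}$$

For $\alpha_j<1$, this follows from Lemma 3(2) and (9). For $\alpha_j=1$, condition (3) gives $\gamma_j-B_js_j\in\partial F(x_{j+1})$, and so

$$\varepsilon\le R\|\gamma_j-B_js_j\|\le R\big(M\|G_j^{-1}\|^{1/2}+\|B_j\|^{1/2}\big)\|s_j\|_{B_j}.$$

Let $\bar b_j=\min(b_j,1/\varepsilon)$ and $P=\prod_{j<t}\bar b_j$. For $j<t$, Lemma 4 remains valid with $\bar b_j$ in place of $b_j$, because (9) gives $\lambda_{j+1}/\lambda_j\le\frac12\varepsilon^{-4}$ for large $t$. Multiplying over $j<t$ yields

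$$\varepsilon^2e^{-o(t)}\le2^{-t}P^4.\tag{11}$$

Next apply Lemma 5 with $\mu=\varepsilon^4$. By (10) and $\|s_j\|\le R$, we have $\tau_j(1+\Gamma_j)\le\varepsilon^2e^{o(t)}$. Therefore

$$\frac{\det B^\mu_{j+1}}{\det B_j^\mu}\le\frac{\chi_j}{\theta_j\bar b_j}\big(1+\varepsilon^{1/2}e^{o(t)}\big)^2.$$

The product of the last factors over $j<t$ tends to one. Since $B_t^\mu\succeq G_t\oplus\mu I_k$, Lemma 3(3) gives

$$\mu^k\det G_t\le\det B_t^\mu\le(1+o(1))\,\frac{\det(B_0+I)}{\det G_0}\cdot\frac{\det G_t}{P}.$$

Thus $P=O(\varepsilon^{-4k})$. Substituting into (11) gives $2^t\le e^{o(t)}\varepsilon^{-(16k+2)}$, so $c\ge\ln2/(16k+2)$. This proves the first bound. The second follows from (2) and $32k+4\le36k$. $\square$

Theorems 1 and 3 together determine the worst case for each individual loss, up to the constant in the exponent.

**Corollary 1.** *Fix $f$ satisfying Assumption 1 and $B_0\succ0$. Consider all infinite runs of Prox-BFGS, over all $x_0$ and all convex $h$ for which (1) has a nonempty bounded solution set. Then*

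$$2^{-2/k}\le\sup_{h,\,x_0}\ \limsup_{t\to\infty}\|z_t-\bar z\|^{1/t}\le2^{-1/(36k)}.$$

## 5 A Worked Example

For $k=1$ and a suitable initial matrix, an elementary regularizer already rules out superlinear convergence. Let $f(z,y)=z^2/2$ and $h(z,y)=\max(0,y^2-z)$, so that the origin is the unique solution. Let $u\in(1.3,1.4)$ solve $(u-1)(u+1)^3=2(u^2+u-1)$, and put

$$y_t=\tfrac12u^{-t},\qquad z_t=y_t^2,\qquad G_t=1,\qquad S_t=\frac1{(1+u)y_t},\qquad W_t=\frac{u-1}{u+1}S_t^2.$$

These blocks satisfy the recursion of Lemma 1. With $y=y_{t+1}$, direct substitution gives

$$-g_t-B_ts_t=\big(-y^2u(u^2+u-1),\ y^3u(u-1)(u+1)^3\big)=y^2u(u^2+u-1)\,(-1,\,2y).$$

The scalar factor lies in $[0,1]$, so this vector belongs to $\partial h(x_{t+1})$. Unit steps satisfy (4) because $B_t\succeq H$. The sequence is therefore a run of Prox-BFGS, and $z_{t+1}/z_t=u^{-2}\approx0.56$ for every $t$.

## References

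[1] I. E. H. Yen, C.-J. Hsieh, P. Ravikumar and I. Dhillon. Constant nullspace strong convexity and fast convergence of proximal methods under high-dimensional settings. NIPS, 2014.

[2] J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optim.* 24, 2014.

[3] K. Zhong, I. E. H. Yen, I. S. Dhillon and P. Ravikumar. Proximal quasi-Newton for computationally intensive $\ell_1$-regularized $M$-estimators. NIPS, 2014.

[4] C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[5] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165, 2017.

[6] M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Program.* 34, 1986.

[7] L. Ding, Q. Jin, J. Yang and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

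[8] B. Liu, C. Li and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[9] Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.

[10] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13, 2002.

[11] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[12] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.

[13] A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* 188, 2021.

[14] M. J. D. Powell. A fast algorithm for nonlinearly constrained optimization calculations. *Lecture Notes in Mathematics* 630, 1978.

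[15] B. Wahlberg. System identification using Laguerre models. *IEEE Trans. Automat. Control* 36, 1991.

# Appendix

## A Proof of Lemma 1

The matrix $B^+=\mathrm{BFGS}(B,s,\gamma)$ satisfies

$$\|x\|_{B^+}^2=\min_{c\in\mathbb R}\|x-cs\|_B^2+\frac{(\gamma^Tx)^2}{\gamma^Ts}.\tag{12}$$

For $x=(z,y)$, write $c=c_0+c_1$ with $c_0=s_z^TGz/\|s_z\|_G^2$. Then

$$\|x-cs\|_B^2=\|z-c_0s_z\|_G^2+c_1^2\|s_z\|_G^2+\|y-S^+z-c_1r\|^2_{W^{-1}}.$$

The first term and the last term of (12) add up to $\|z\|_{G^+}^2$. Minimizing the other two terms over $c_1$ gives the quadratic form in $y-S^+z$ with matrix

$$W^{-1}-\frac{W^{-1}rr^TW^{-1}}{\|s_z\|_G^2+r^TW^{-1}r}.$$

By the Sherman–Morrison formula, this is $(W^+)^{-1}$. $\square$

## B Proof of Lemma 2

**The matrix $U$.** For $i\ge j$, summing a geometric series gives

$$(UU^T)_{ij}=uU_{ij}+(u^2-1)u^{i-j}(u^{2j-2}-1)=(I+ww^T)_{ij}.$$

By induction, $W_t=U^t(U^t)^T$. With $a_l=w^TU^lw$, it follows that

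$$v_t^TW_t^{-1}v_{t+l}=(-1)^la_l,\qquad\|v_{t+l}\|_{W_t^{-1}}=\|U^lw\|\qquad(l\ge0).\tag{13}$$

Here $a_0=u^{2n}-1=8$. Taking traces in $U^T=U^{-1}(I+ww^T)$ gives $w^TU^{-1}w=n(u-u^{-1})\ge2\ln3$. The same identity gives $a_1=9\,w^TU^{-1}w>19$.

Since $w$, $U-I$ and $U^l-I$ have nonnegative entries,

$$a_{l+1}-a_l=w^TU^l(U-I)w\ge a_1-a_0>11.$$

Hence the alternating sums $\kappa_l=a_l-a_{l-1}+\dots+(-1)^la_0$ satisfy $\kappa_0=8$ and $\kappa_l\ge11$ for $l\ge1$.

Finally, $\sum_{l<t}v_lv_l^T\preceq W_t$ implies, for all scalars $c_l$,

$$\Big\|\sum_{l<t}c_lv_l\Big\|_{W_t^{-1}}^2\le\sum_{l<t}c_l^2.\tag{14}$$

**Part 1.** Let $i=t+1$, $\Phi_j=10q^{2j}/(1-q^2)$ and $\hat\rho=\rho_i+\zeta_ie_1$. Then

$$\langle\hat\rho,(\zeta,\eta)\rangle=-(-q)^tv_t^TW_t^{-1}(\eta-\sigma_t\zeta),$$

and the quantity to be bounded is

$$J=\Phi_j-\Phi_i-\langle\hat\rho,\xi_j-\xi_i\rangle-\tfrac12(\zeta_j-\zeta_i)^2.$$

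For any two indices, $|\zeta_l-\zeta_{l'}|\le q^{\min(l,l')}$. By (13), $\langle\hat\rho,\delta_l\rangle=-q^{t+l}\kappa_{l-t}$ for $l\ge t$. If $j>i$, then

$$J\ge\sum_{l=i}^{j-1}\big(11q^{t+l}-10q^{2l}\big)-\tfrac12q^{2i}\ge\tfrac12q^{2i}.$$

If $j\le t$, exchanging the order of summation gives

$$\eta_j-\eta_t-\sigma_t(\zeta_j-\zeta_t)=\sum_{l=j}^{t-1}(-q)^l(\sigma_t-\sigma_{l+1})=\sum_{l=j+1}^{t-1}(\zeta_l-\zeta_j)v_l.$$

By (14), the $W_t^{-1}$-norm of this vector is at most $\sqrt{t-j}\,q^j$. Put $Y=\sum_{l=j}^tq^{2l}$. The Cauchy–Schwarz and AM–GM inequalities give

$$\langle\hat\rho,\xi_j-\xi_i\rangle\le\sqrt{8(t-j)}\,q^{t+j}+8q^{2t}\le8(t-j+1)q^{t+j}\le8Y.$$

Hence $J\ge(10-8-\frac12)Y\ge\frac12q^{2j}$.

**Part 2.** Again let $t=i-1$. By (13) and (14),

$$\|\delta_l\|_{Q_t}\le\begin{cases}q^l\big(1+\sum_{l'=0}^{l-t}\|U^{l'}w\|\big),&l>t,\\ q^l\big(3+\sqrt{t-l}\big),&l\le t.\end{cases}$$

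As $qu<1$, the first bounds sum to at most $Cq^t$, which settles the case $j>i$. For $j\le t$, the second bounds give

$$q^t\|\xi_j-\xi_i\|_{Q_t}\le q^{2j}\cdot q^{t-j}(t-j+1)\big(3+\sqrt{t-j}\big)\le Cq^{2j}.$$

**Part 3.** We have $\|\delta_t\|_{Q_t}^2=q^{2t}(1+a_0)=9q^{2t}$. Also $Q_{t+1}\preceq Q_t+e_1e_1^T$, so $\|Q_t\|\le t+1$. $\square$

## C Proof of Lemma 3

We omit the index $t$ where possible.

**Part 1.** Convexity of $f$ at $x$ and the subgradient (3) give

$$F(x)-F(\bar x)\le\Delta-\|p\|_B^2+(Bp)^T(\bar x-x).$$

**Part 2.** If $\alpha<1$, then (4) fails at $2\alpha$. So the step is not null, and $\alpha M\|\Pi p\|^2>\frac34\Delta$. Both claims follow from $\Delta\ge\|p\|_B^2\ge\theta\|\Pi p\|^2$.

**Part 3.** For a step that is not null, this is the usual determinant identity for BFGS, which applies to $G$ by Lemma 1. For a null step,

$$\min_c\|x-cs\|_B^2\le\|x\|_{B^+}^2\le\|x\|_B^2.$$

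Since $s\in\mathcal T^\perp$, minimizing over the $\mathcal T^\perp$ component of $x$ shows that $G^+=G$.

**Part 4.** Let $\psi(G)=\operatorname{tr}G-\ln\det G$, so that $\psi(G)\ge\max(0,\ln\|G^{-1}\|)$. On a step that is not null,

$$\psi(G_{t+1})-\psi(G_t)+D_t=\frac{\|\gamma_t\|^2}{\gamma_t^Ts_t}-1-\ln\chi_t.\tag{15}$$

On a null step the left side is zero. The right side is bounded, so $\sum_{j<t}D_j=O(t)$. Moreover,

$$\operatorname{tr}B_{t+1}\le\operatorname{tr}B_t-\frac45\frac{\|B_tp_t\|^2}{\|p_t\|_{B_t}^2}+M.$$

Hence $D_t+\|B_tp_t\|^2/\|p_t\|^2_{B_t}$ has bounded averages, and is bounded along an infinite subsequence. On that subsequence $\alpha_t$ is bounded away from zero by part 2. Since $\sum_t\alpha_t\Delta_t\le4\varepsilon_0$, we get $\Delta_t\to0$ and $B_tp_t\to0$ there. Part 1 and monotonicity give $\varepsilon_t\to0$.

By (2), $z_t\to\bar z$. As $H$ is continuous and $H(\bar x)=\Pi$, the right side of (15) tends to zero. Summing gives $\psi(G_t)+\sum_{j<t}D_j=o(t)$. $\square$

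## D Proof of Lemma 4

We omit the index $j$ and mark the index $j+1$ by a superscript $+$. Put $a=\|p\|_B$ and $a^+=\|p^+\|_{B^+}$. With $\rho=-g-Bp\in\partial h(x+p)$,

$$h(x^+)\le(1-\alpha)h(x)+\alpha h(x+p),\qquad h(x^++p^+)\ge h(x+p)+\rho^T\big(p^+-(1-\alpha)p\big).$$

Subtracting these inequalities gives

$$\lambda^+\le(1-\alpha)(\Delta-a^2)+(Bp-\gamma)^Tp^+-\tfrac12(a^+)^2.$$

Let $K=|(Bp-\gamma)^Tp^+|/(aa^+)$. Since $\lambda=(\Delta-a^2)+a^2/2$, we obtain

$$\lambda^+\le\max(1-\alpha,K^2)\,\lambda.\tag{16}$$

On a null step, $\alpha=1$, $\gamma=0$ and $B^+\succeq B/5$. Then $K^2\le5$, and the claim holds with $E_j=0$.

Suppose now that the step is not null. Extend $G$ by zero on $\mathcal T^\perp$, and let $\hat p=p/a$, so that $\hat p^TG\hat p=1/b$. Write $p^+=c\hat p+v$ with $\hat p^TBv=0$. By (12), $\|v\|_B\le a^+$. Eliminating $c$ gives

$$\hat p^T(B-G)p^+=(b-1)\,\hat p^TGp^+-b\,\hat p^TGv.$$

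The functional $\hat p^TG(\cdot)$ has squared $B$-dual norm $1/b$ and takes the value $1/b$ at $\hat p$. Therefore

$$|\hat p^TGv|\le\sqrt{1/b-1/b^2}\;a^+.$$

We also have $\|G\hat p\|^2=(\theta+\nu)/b$, $\|\Pi p\|\le a/\sqrt\theta$ and $\|\Pi p^+\|\le a^+/\sqrt{\theta^+}$. Let $\tilde H$ be the average Hessian along the step, so that $\gamma=\alpha\tilde Hp$. Splitting $Bp-\gamma=(B-G)p+(G-\alpha\tilde H)p$ yields

$$K\le\sqrt{b-1}\left(1+\sqrt{\frac{\theta+\nu}{\theta^+}}\right)+\frac{\|(G-\alpha\tilde H)e\|}{\sqrt{\theta\theta^+}}.\tag{17}$$

Call the index *good* if $D+D^+\le D_*$, for a small constant $D_*>0$. By choosing $D_*$ small, we make $\theta,\theta^+$ as close to $1$, and $\nu$ as close to $0$, as we wish at good indices. At such indices $\alpha$ is bounded below and $\Pi s\to0$, so $\Pi p\to0$. The left side of (4) for the unit step is then $(\frac12+o(1))\|\Pi p\|^2\le\frac34\Delta$. Thus $\alpha=1$ at all large good indices.

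Since $\tilde H\to\Pi$, for small enough $D_*$ inequality (17) gives, at all large good indices,

$$K^2\le4.1(b-1)+0.01\le\tfrac12b^4.$$

The last step uses $b-1\le\frac{27}{256}b^4$ and $b\ge1$. At these indices we take $E_j=0$.

By Lemma 3(4), only $o(t)$ indices $j<t$ remain. Each of $\theta$, $1/\theta$ and $\nu$ is $O(e^D)$. So (16) and (17) allow $E_j=C(1+D_j+D_{j+1})$ at the remaining indices, for a constant $C$. These numbers sum to $o(t)$. $\square$

## E Proof of Lemma 5

Omit the index. Put $X=(B^\mu)^{-1}$, $N=I-\Pi$, $\hat s=s/\|s\|_B$ and $v=B\hat s$. Then

$$v^TXv\ge2v^T\hat s-\hat s^TB^\mu\hat s\ge1-\tau.$$

On a null step, the ratio of determinants is $1-\frac45v^TXv\le\frac15+\tau$, which suffices.

Otherwise let $c=\gamma/\sqrt{\gamma^Ts}\in\mathcal T$. The update adds $cc^T-vv^T$ to $B^\mu$, so the ratio equals

$$(1-v^TXv)(1+c^TXc)+(v^TXc)^2.$$

We have $c^TXc\le c^TB^{-1}c=c^TG^{-1}c\le\Gamma$. Also $v=B^\mu\hat s-\mu N\hat s$, and $\mu NXN\preceq I$ because $B^\mu\succeq\mu N$. The Cauchy–Schwarz inequality gives

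$$|v^TXc|\le\hat s^Tc+\sqrt{\tau\Gamma}=\sqrt{\frac{\chi}{\theta b}}+\sqrt{\tau\Gamma}.$$

The ratio is therefore at most $\tau(1+\Gamma)+\big(\sqrt{\chi/(\theta b)}+\sqrt{\tau\Gamma}\big)^2$, which implies the claim. $\square$
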